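\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\FFF}{\mathcal{F}}
\newcommand{\GGG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A telescoping proof of the law of large numbers\\
  for predicting several steps ahead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  This note gives a short self-contained proof
  of Vovk's law of large numbers
  for forecasting $N$ bounded random variables $K$ steps ahead.
  The proof follows the conditional probability of a large deviation over time
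  and uses only Taylor's formula, the Cauchy--Schwarz inequality,
  and a telescoping sum.
  It does not split the observations into subsequences
  and is no harder for a general $K$ than for $K=1$.
  It also improves the factor $8K(N+K)$ in Vovk's bound to $2KN$,
  where the constant 2 is the best possible.
\end{abstract}

\section{Introduction}

Suppose that each term of an adapted sequence $Y_1,\dots,Y_N$
with values in $[-1,1]$
is forecast, $K$ steps in advance, by its conditional expectation.
The total error of these forecasts is
\begin{equation}\label{eq:S}
  S
  :=
  \sum_{n=1}^N
  \bigl(Y_n-\E(Y_n\mid\FFF_{n-K})\bigr).
\end{equation}
Vovk \cite[Theorem~1]{Vovk:2025} showed that
\begin{equation}\label{eq:Vovk}
  \P\left(
    \lvert S\rvert\ge\sqrt{8K(N+K)\ln\frac{2}{\epsilon}}
  \right)
  <\epsilon,
\end{equation}
and so the average error $S/N$ is likely to be small whenever $K=o(N)$.

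For $K>1$ the terms of \eqref{eq:S} need not be martingale differences.
The usual remedy is to split them into $K$ subsequences according to $n\bmod K$,
prove a martingale inequality for each subsequence,
and merge the $K$ results.
In \cite{Vovk:2025} the merging is done
by a theorem of Embrechts and Puccetti \cite{Embrechts/Puccetti:2006}
on sums of dependent risks,
followed by estimates of Gaussian integrals.
It is quicker to merge by averaging exponential moments,
a device due to Hoeffding \cite[Section~5]{Hoeffding:1963}
that was developed by Janson \cite{Janson:2004}
and, for lagged forecasts,
by Henzi and Ziegel \cite[Proposition~3.4]{Henzi/Ziegel:2022}.
This gives the simplest proof of \eqref{eq:Vovk} along existing lines
that we know of (see Remark~\ref{rem:comparison}).

The point of this note is that there is no need to split or to merge.
Whatever $K$ is, the conditional probabilities of the event $\{S\ge C\}$
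form a single martingale.
For the event to occur, this martingale has to move,
and its movement is paid for by entropy, of which there is a limited supply.

The ingredients are known.
Deriving concentration from the entropy cost of conditioning on an event
goes back to Csisz\'ar \cite{Csiszar:1984} and Marton \cite{Marton:1986}.
The closest argument to ours is Neyman's bound
on the variation of a martingale \cite[Section~4.1]{Neyman:2013}
(he thanks Kwapie\'n for that version of it),
which contains the case $K=1$ of our \eqref{eq:variation} below.
Hutter \cite{Hutter:2003} sums relative entropies over overlapping windows
in his analysis of multi-step prediction by Bayesian mixtures.
Our contribution is to combine these ideas into a proof of \eqref{eq:Vovk}.

The whole proof is in Section~\ref{sec:theorem}.
Section~\ref{sec:optimality} checks that the constant it produces cannot be lowered,
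Section~\ref{sec:decision} records the consequence for decision making,
and Section~\ref{sec:conclusion} mentions two further questions.

\section{A law of large numbers without splitting}
\label{sec:theorem}

Throughout, $(\FFF_n)_{n\in\Z}$ is an increasing sequence of sub-$\sigma$-algebras
in a probability space $(\Omega,\FFF,\P)$,
and $K$ and $N$ are arbitrary positive integers.
We write $\phi(x):=x\ln x$ for $x>0$ and $\phi(0):=0$;
this function is continuous and convex.

\begin{theorem}\label{thm:LLN}
  Suppose that $Y_n$ is $\FFF_n$-measurable and $\lvert Y_n\rvert\le1$
  for $n=1,\dots,N$, and define $S$ by \eqref{eq:S}.
  Then, for all $C>0$,
  \begin{equation}\label{eq:main}
    \P(S\ge C)
    \le
    \exp\left(-\frac{C^2}{2KN}\right).
  \end{equation}
  In particular, \eqref{eq:Vovk} holds for all $\epsilon\in(0,2)$.
\end{theorem}

This is the full statement of \cite[Theorem~1]{Vovk:2025},
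since \eqref{eq:Vovk} is trivial for larger $\epsilon$.
The only tool we need is the following form of Pinsker's inequality
(cf.\ \cite[Section~4.1]{Neyman:2013}).
It involves neither $K$ nor $N$,
and we include its textbook proof (cf.\ \cite[Section~5.2]{Bakry/etal:2014})
so that nothing is taken on trust.

\begin{lemma}\label{lem:Pinsker}
  If $U\ge0$ is a bounded random variable and $V=\E(U\mid\GGG)$
  for a $\sigma$-algebra $\GGG\subseteq\FFF$, then
  \[
    \bigl(\E\lvert U-V\rvert\bigr)^2
    \le
    2\,\E(U)\,\bigl(\E\phi(U)-\E\phi(V)\bigr).
  \]
\end{lemma}

\begin{proof}
  Adding a constant $\delta>0$ to $U$ and $V$ and later letting $\delta\to0$,
  we may assume $U,V\ge\delta$.
  For $s\in[0,1]$ put $W_s:=V+s(U-V)$ and $f(s):=\E\phi(W_s)$.
  Then $f'(0)=\E\bigl((U-V)\phi'(V)\bigr)=0$,
  as we see by conditioning on $\GGG$.
  By the Cauchy--Schwarz inequality and $\E W_s=\E U$,
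  \[
    f''(s)
    =
    \E\frac{(U-V)^2}{W_s}
    \ge
    \frac{(\E\lvert U-V\rvert)^2}{\E U}.
  \]
  Finally, $f(1)-f(0)=f''(s)/2$ for some $s$ by Taylor's formula.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:LLN}]
  Let $A:=\{S\ge C\}$ and $p:=\P(A)$; we may assume $p>0$.
  Set
  \[
    M_n:=\P(A\mid\FFF_n),
    \qquad
    d_n:=\E\lvert M_n-M_{n-K}\rvert,
    \qquad
    h_n:=\E\phi(M_n).
  \]
  Since $\E(\one_A Y_n)=\E(M_nY_n)$
  and $\E\bigl(\one_A\E(Y_n\mid\FFF_{n-K})\bigr)=\E(M_{n-K}Y_n)$,
  \begin{equation}\label{eq:move}
    Cp
    \le
    \E(\one_A S)
    =
    \sum_{n=1}^N\E\bigl((M_n-M_{n-K})Y_n\bigr)
    \le
    \sum_{n=1}^N d_n.
  \end{equation}
  As $M_n$ takes values in $[0,1]$ and has mean $p$,
  we have $p\ln p\le h_n\le0$, the lower bound being Jensen's inequality.
  Applying Lemma~\ref{lem:Pinsker} to $U=M_n$ and $V=M_{n-K}$
  and telescoping, we get
  \begin{equation}\label{eq:variation}
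    \sum_{n=1}^N d_n^2
    \le
    2p\sum_{n=1}^N(h_n-h_{n-K})
    =
    2p\sum_{k=0}^{K-1}(h_{N-k}-h_{-k})
    \le
    2Kp^2\ln\frac1p.
  \end{equation}
  By \eqref{eq:move}, the Cauchy--Schwarz inequality, and \eqref{eq:variation},
  \[
    C^2p^2
    \le
    N\sum_{n=1}^N d_n^2
    \le
    2KNp^2\ln\frac1p,
  \]
  which is \eqref{eq:main}.
  Applying \eqref{eq:main} to both $(Y_n)$ and $(-Y_n)$
  shows that the probability in \eqref{eq:Vovk}
  is at most $2(\epsilon/2)^4<\epsilon$.
\end{proof}

\begin{remark}
  The number $h_n/p+\ln(1/p)$ is the relative entropy of $\P(\cdot\mid A)$
  with respect to $\P$ on $\FFF_n$.
  So learning that $A$ occurs is worth at most $\ln(1/p)$ nats in total,
  and it can bias the $n$th forecast
  only through the part of this information
  that concerns the steps $n-K+1,\dots,n$.
  The factor $K$ in \eqref{eq:main} appears
  because each step belongs to at most $K$ of these windows.
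  The equality in \eqref{eq:variation} holds for all $K$ and $N$,
  including $K>N$:
  on moving the negative terms across,
  both sides become $2p\sum_{n=1-K}^N h_n$.
\end{remark}

\begin{remark}\label{rem:comparison}
  For comparison, here is an outline of the proof by Hoeffding's device.
  Let $X_k$ be the part of the sum \eqref{eq:S} with $n\equiv k\pmod K$.
  For $t>0$,
  \[
    \E e^{tS}
    \le
    \frac1K\sum_{k=1}^K\E e^{tKX_k}
    \le
    \exp\left(\frac{t^2K^2\lceil N/K\rceil}{2}\right).
  \]
  The first inequality is Jensen's.
  The second needs Hoeffding's lemma, in its conditional form,
  and an induction along each subsequence with its own thinned filtration.
  Markov's inequality and optimization in $t$
  then give \eqref{eq:main} with $N$ rounded up to a multiple of $K$.
  The rounding can be removed by weighting the $X_k$ unequally,
  as in \cite{Janson:2004};
  thus the bound \eqref{eq:main} itself is within reach of the older method.

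  That proof has two layers:
  the Hoeffding--Azuma argument for $K=1$ and a reduction to it.
  Ours has one.
  Lemma~\ref{lem:Pinsker} takes the place of Hoeffding's lemma,
  at about the same cost,
  and there are no subsequences, no merging step, no induction,
  no parameter to optimize, and no rounding.
\end{remark}

\section{Optimality of the constant}
\label{sec:optimality}

The two-sided form of \eqref{eq:main} is
\begin{equation}\label{eq:two-sided}
  \P\left(
    \lvert S\rvert\ge\sqrt{2KN\ln\frac{2}{\epsilon}}
  \right)
  \le\epsilon,
  \qquad
  \epsilon\in(0,2).
\end{equation}
It is noted in \cite[Remark~4]{Vovk:2025} that the 8 in \eqref{eq:Vovk}
can be brought arbitrarily close to 2 by restricting $\epsilon$ to small values,
and the conclusion of that paper asks for the optimal constants.
By \eqref{eq:two-sided}, no restriction on $\epsilon$ is needed.
The example used for the lower bounds in \cite{Vovk:2025}
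shows that we cannot go below 2.

\begin{proposition}\label{prop:optimal}
  For every $K$ and every $c\in(0,2)$
  there are $\epsilon\in(0,1)$, $N$, a filtered probability space,
  and $Y_1,\dots,Y_N$ as in Theorem~\ref{thm:LLN} for which
  \begin{equation}\label{eq:optimal}
    \P\left(
      \lvert S\rvert\ge\sqrt{cK(N+K)\ln\frac{2}{\epsilon}}
    \right)
    >\epsilon.
  \end{equation}
\end{proposition}

\begin{proof}
  Take independent fair signs $\xi_1,\xi_2,\dots$,
  let $Y_n:=\xi_{\lceil n/K\rceil}$ and $\FFF_n:=\sigma(Y_j:1\le j\le n)$,
  and let $N:=mK$.
  All the forecasts are 0, so $S=K(\xi_1+\dots+\xi_m)$.
  For $x>0$ and $\epsilon:=2e^{-x^2/c}$,
  the event in \eqref{eq:optimal}
  is $\lvert\xi_1+\dots+\xi_m\rvert\ge x\sqrt{m+1}$.
  By the central limit theorem,
  as $m\to\infty$ its probability tends to
  \[
    \frac{2}{\sqrt{2\pi}}\int_x^\infty e^{-y^2/2}\,\mathrm{d}y
    \ge
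    \frac{2}{\sqrt{2\pi}}\,e^{-(x+1)^2/2}.
  \]
  Since $c<2$, we can fix $x$ so large
  that the right-hand side exceeds $\epsilon$ and $\epsilon<1$.
  Any sufficiently large $m$ then gives \eqref{eq:optimal}.
\end{proof}

\section{A consequence for decision making}
\label{sec:decision}

In the decision problem of \cite[Section~4]{Vovk:2025},
the loss caused by the decision made at step $n$
lies in $[0,1]$ and is known by step $n+K$.
Let $L_n$ be this loss for a Bayesian strategy
(one that minimizes the expected loss given $\FFF_n$),
and let $L'_n$ be the loss for a competing strategy.
The following statement about such losses
sharpens \cite[Corollary~6]{Vovk:2025}.

\begin{corollary}\label{cor:decision}
  For $n=1,\dots,N$,
  let $L_n$ and $L'_n$ be $\FFF_{n+K}$-measurable, take values in $[0,1]$,
  and satisfy $\E(L_n\mid\FFF_n)\le\E(L'_n\mid\FFF_n)$ a.s.
  Then, for all $\epsilon\in(0,1)$,
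  \[
    \P\left(
      \sum_{n=1}^N(L_n-L'_n)\ge\sqrt{2KN\ln\frac{1}{\epsilon}}
    \right)
    \le\epsilon.
  \]
\end{corollary}

\begin{proof}
  Use \eqref{eq:main} for $Y_n:=L_n-L'_n$
  and the shifted filtration $(\FFF_{n+K})_{n\in\Z}$.
  The forecasts $\E(Y_n\mid\FFF_n)$ are nonpositive,
  and so $\sum_{n=1}^N Y_n\le S$ a.s.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have derived the law of large numbers for predicting $K$ steps ahead,
with the best constant,
from one identity, \eqref{eq:move},
and one telescoping sum, \eqref{eq:variation}.
It would be interesting to know whether the same approach can give:
\begin{itemize}
\item
  a bound that holds for all partial sums of \eqref{eq:S} simultaneously;
\item
  a Bernstein-type bound for unbounded $Y_n$
  (boundedness is used above only for integrability
  and in the last inequality in \eqref{eq:move}).
\end{itemize}

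\end{document}
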